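# Tensor Products of Approximate Degradable Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel is ε-degradable if its receiver can reproduce the complementary channel up to an error ε in the diamond norm. We ask how much a receiver who holds many outputs gains by degrading them jointly. For every finite-dimensional channel Φ we show that if $\Phi^{\otimes n}$ is ε-degradable, then one degrading channel, applied separately to each output, achieves an error $O(\varepsilon\ln(4/\varepsilon))$, even against adaptive tests. The constant is independent of $n$ and of all dimensions, and the degrading channel solves a semidefinite program whose size is independent of $n$. The same error bound holds for the simulation of any product channel by post-processing another. If the error is measured by the worst-case fidelity, joint degrading gains nothing: the optimal fidelity is exactly multiplicative, a property that fails for general pairs of channels. As an application, we determine the degradability parameter of all tensor powers of the low-noise qubit depolarizing channel to leading order.

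## I. Introduction

A quantum channel is *degradable* if its receiver can reproduce whatever the environment obtains. The quantum capacity of such a channel has a single-letter formula [2]. Sutter, Scholz, Winter and Renner [1] made the notion quantitative through the *degradability parameter*
$$\varepsilon_\Phi:=\min_\Xi\|\Xi\circ\Phi-\Phi^{\mathsf c}\|_\diamond ,$$
where $\Phi^{\mathsf c}$ is a complementary channel and Ξ ranges over channels. They showed that the single-letter formula remains approximately valid when $\varepsilon_\Phi$ is small.

Using the same degrading channel twice gives $\varepsilon_{\Phi\otimes\Phi}\le2\varepsilon_\Phi$. It is remarked in [1, Sec. V A] that this bound might be loose, although numerically it is almost tight for the depolarizing channel. There are two possible sources of slack. The errors of the two copies need not add up, and the receiver might do better with a channel that acts on both outputs at once. The second possibility leads to our question: *can a joint degrading channel be much better than every product of degrading channels?* Degradability is meant to remove optimizations over many channel uses, yet $\varepsilon_{\Phi^{\otimes n}}$ is itself such an optimization.

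We give two answers, both valid for all finite-dimensional channels. In the diamond norm, product degrading channels are optimal up to a factor that is logarithmic in the error. A single-letter semidefinite program (SDP) determines $\varepsilon_{\Phi^{\otimes n}}$ to the same accuracy. In worst-case fidelity, product degrading channels are exactly optimal. The first source of slack, in contrast, can be large. We show that $\varepsilon_{\Phi^{\otimes n}}$ initially grows linearly in $n$ for the low-noise depolarizing channel, but at most like $\sqrt n$ for erasure channels.

For a single use of a channel near the identity, $\varepsilon_\Phi$ was studied in [3, 4], and the quantum capacity in that regime has recently been shown to be single-letter [5]. The parameter $\varepsilon_\Phi$ is an instance of the quantum Le Cam deficiency [6]. The closest earlier results on tensor products concern a *fixed input state*. The optimal probability of passing a test after a local operation is multiplicative [7, 8], and so are the fidelity of recovery [9] and the unextendible fidelity [10]; see [11] for related channel measures. These results show that the error tends to its maximum for a fixed non-degradable channel. They do not supply a product map that works on all entangled inputs, and such inputs can reveal an error quadratically faster (Section V C). Moreover, joint quantum strategies can beat independent ones in tests that count successes [12]. We are not aware of an earlier comparison of joint and product post-processing of quantum channels in the diamond norm.

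**Structure.** Section II collects two lemmas on linear functionals of channels. Section III proves the result for the diamond norm and Section IV the result for the fidelity. Section V treats three examples. Appendix A shows that no logarithm is lost in the comparison of adaptive with parallel tests.

## II. Preliminaries

**Notation.** All systems are finite-dimensional, and a channel is a completely positive trace-preserving map. For a linear map Θ from operators on $A$ to operators on $C$, let $J(\Theta)=\sum_{jk}\Theta(|j\rangle\langle k|)\otimes|j\rangle\langle k|$ and
$$\|\Theta\|_\diamond=\sup\{\|(\Theta\otimes\mathrm{id}_R)(X)\|_1:\|X\|_1\le1\}.$$
We apply this norm to maps that do not preserve Hermiticity, so $X$ is not required to be Hermitian. For Hermiticity-preserving maps the supremum is attained at a pure state [13]. We usually omit $\mathrm{id}_R$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and Ω denotes a maximally entangled state. We write $\operatorname{Re}Y=(Y+Y^\dagger)/2$ and $[n]=\{1,\dots,n\}$.

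**Deficiency and adaptive distance.** For channels $\Phi:A\to B$ and $\Psi:A\to C$, the *deficiency* is
$$\delta(\Phi,\Psi):=\min_\Xi\|\Xi\circ\Phi-\Psi\|_\diamond\in[0,2],$$
where $\Xi:B\to C$ ranges over channels. Thus $\varepsilon_\Phi=\delta(\Phi,\Phi^{\mathsf c})$.

An *adaptive test* of channels $\Theta_1,\dots,\Theta_n$ prepares a state and calls the channels in order, with a quantum memory and arbitrary channels between the calls. The *adaptive distance* between two such sequences is the supremum, over all tests, of the trace norm of the difference of the final states. It is at least the diamond distance between the two tensor products.

**Testers.** A *tester* is a linear functional $Y(\Theta)=\operatorname{tr}[YJ(\Theta)]$, which we identify with the operator $Y$. We call it

- *positive* if $Y\ge0$, or equivalently if it is nonnegative on completely positive maps;
- a *unit tester* if $|Y(\Theta)|\le\|\Theta\|_\diamond$ for all Θ;
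- *trivial* if $Y(\Theta)=\operatorname{tr}\Theta(\rho)$ for a state ρ, that is, $Y=\mathbb 1\otimes\rho^{\top}$.

A trivial tester is a positive unit tester and takes the value 1 on every channel.

**Lemma II.1.**

(i) *Adjoints and tensor products of unit testers are unit testers.*

(ii) *For every unit tester $Y$ there is a trivial tester $O$ such that $\operatorname{Re}(\omega Y)\le O$ whenever $|\omega|=1$.*

(iii) *If $O$ is trivial, $0\le G\le O$ and $|\omega|\le1$, then $O+(\omega-1)G$ is a unit tester.*

*Proof.* By duality, the unit testers are the convex combinations of the functionals $\Theta\mapsto\operatorname{tr}[M\,\Theta(|u\rangle\langle v|)]$, where $\|M\|_\infty\le1$ and $u,v$ are unit vectors on $AR$. This gives (i).

For completely positive Θ, the Cauchy–Schwarz inequality bounds the modulus of such a functional by $\frac12\operatorname{tr}\Theta(|u\rangle\langle u|+|v\rangle\langle v|)$. This is a trivial tester, and convex combinations give (ii).

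For (iii), write $G=O^{1/2}MO^{1/2}$ with $0\le M\le\mathbb 1$. The operator $O^{1/2}J(\Theta)O^{1/2}$ is the output of Θ on a pure state, and $\|\mathbb 1+(\omega-1)M\|_\infty\le1$. ∎

The next lemma is a slight extension of the multiplicativity in [7, 8].

**Lemma II.2.** *Let $\Phi_t:A_t\to B_t$ be channels for $t\in[n]$, and let $S\subseteq[n]$. For $t\in S$, let $T_t$ be a positive tester with $T_t(\Xi_t\circ\Phi_t)\le\nu_t$ for all channels $\Xi_t:B_t\to C_t$. For $t\notin S$, let $T_t$ be a unit tester. Then every channel $\Xi:B_1\cdots B_n\to C_1\cdots C_n$ satisfies*
$$\Big|\Big(\bigotimes_tT_t\Big)\Big(\Xi\circ\bigotimes_t\Phi_t\Big)\Big|\le\prod_{t\in S}\nu_t .$$

*Proof.* By Lemma II.1(i) and (ii), the left side does not decrease if $\bigotimes_{t\notin S}T_t$ is replaced by a suitable trivial tester. That tester feeds a fixed state into the channels outside $S$ and discards the corresponding outputs. Absorbing these operations into Ξ, we may assume $S=[n]$.

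The functional $\Xi_t\mapsto T_t(\Xi_t\circ\Phi_t)$ is a positive tester $Q_t$. SDP duality gives $\sigma_t$ with $Q_t\le\mathbb 1\otimes\sigma_t$ and $\operatorname{tr}\sigma_t\le\nu_t$. Since each $Q_t\ge0$, we have $\bigotimes_tQ_t\le\mathbb 1\otimes\bigotimes_t\sigma_t$. Taking the trace against $J(\Xi)$ proves the claim. ∎

## III. Joint versus product degrading channels

In this section we define a single-letter quantity and show in Theorem III.2 that it controls the deficiency of a tensor product. Proposition III.4 expresses it as an SDP, and Corollary III.5 specializes the results to degradability. Throughout, $\Phi_t:A_t\to B_t$ and $\Psi_t:A_t\to C_t$ are arbitrary channels for $t\in[n]$.

**Definition III.1 (Complex deficiency).** The *complex deficiency* γ of the pairs $(\Phi_t,\Psi_t)_{t\in[n]}$ is the smallest $g\ge0$ for which there are channels $\Xi_t:B_t\to C_t$ with
$$\sum_{t=1}^n\big\|g\Psi_t+i\,(\Xi_t\circ\Phi_t-\Psi_t)\big\|_\diamond\le(n+1)\,g. \tag{1}$$

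The value $g=\sum_t\delta(\Phi_t,\Psi_t)$ is feasible by the triangle inequality, and the minimum exists by compactness. Dividing (1) by $g$ shows what $1/\gamma$ measures. It is how far the $\Psi_t$ can be moved along *imaginary* multiples of the errors before their norms have increased by a total of one. Extending a channel along a real tangent direction is the classical simulation method of quantum metrology [14]. The complex direction is what makes a converse possible here.

**Theorem III.2 (Product post-processing is nearly optimal).** *Let $\delta=\delta(\bigotimes_t\Phi_t,\bigotimes_t\Psi_t)$, and let $\Xi_1,\dots,\Xi_n$ satisfy (1) with $g=\gamma$. Then*

(i) *the adaptive distance between $(\Xi_t\circ\Phi_t)_t$ and $(\Psi_t)_t$ is at most $12\gamma$, and in particular $\delta\le12\gamma$;*

(ii) $\min\{\gamma,1\}\le650\,\delta\ln(4/\delta)$, *where the right side is $0$ for $\delta=0$.*

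Since no distance exceeds 2, the two statements combine to
$$\delta\le\Big\|\bigotimes_t(\Xi_t\circ\Phi_t)-\bigotimes_t\Psi_t\Big\|_\diamond\le7800\,\delta\ln\frac4\delta . \tag{2}$$

To prove (ii), we build a holomorphic family of product testers. For imaginary values of its parameter, it cannot tell the joint simulation from the target. For positive values, it certifies that the simulation is bad. The following lemma, in which no channels appear, connects the two regimes. We write $z=x+iy$ and $\mathbb H=\{z:|z|\le\frac12,\ x\ge0\}$.

**Lemma III.3.** *Let $0<\delta\le e^{-8}$ and $\ell=\ln(1/\delta)$. Let $u(z,w)=\sum_ku_k(z)w^k$ be a polynomial in $w$ whose coefficients are holomorphic near $\mathbb H$. Suppose that*

(a) $|u(z,w)|\le2$ *for $z\in\mathbb H$ and $|w|\le1-|y|$;*

(b) $|u(iy,w)|\le\delta$ *for $|y|\le\frac12$ and $|w|\le1-|y|$;*

(c) *for $x\in[0,\frac12]$ the $u_k(x)$ are real, and $\sum_{k\ge m}\max\{u_k(x),0\}\le1/m!$ for all $m\ge1$.*

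*Then $u(x_0,1)\le8\delta$ for $x_0=1/(20\ell)$.*

*Proof.* Let $L$ be the largest integer with $L!\le1/\delta$. Then $L\ln(L/e)\le\ell$. Also $L\ln(e\ell/L)\le\ell$, because $\ln(es)\le s$. Adding these gives $L\ln\ell\le2\ell$. Since $\ell\ge8$, it follows that
$$L\le\ell,\qquad L\ln(20\ell)\le5\ell. \tag{3}$$

Put $v_k=1$ for $k\le L$ and $v_k=\max\{2-k/L,0\}$ for $k>L$. These are the Fourier coefficients of a de la Vallée Poussin kernel. That kernel is twice one Fejér kernel minus another, so its $L^1$ norm is at most 3. Hence, on the circle $|w|=1-|y|$, the polynomial $\sum_kv_ku_k(z)w^k$ is bounded by three times the maximum of $|u(z,\cdot)|$. Its degree is below $2L$, so passing from this circle to $w=1$ costs a factor of at most $(1-|y|)^{-2L}\le e^{3L|y|}$.

The function $U(z):=\sum_kv_ku_k(z)$ therefore satisfies
$$|U(iy)|\le3\delta e^{3L|y|}\quad\text{for }|y|\le\tfrac12,\qquad|U(z)|\le6e^{3L/2}\quad\text{on }\mathbb H .$$
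Consider the bounded harmonic function
$$h(z)=\ln(3\delta)-\frac{6L}\pi\operatorname{Re}(z\ln z)+\frac4\pi\Big(\ln\frac2\delta+\frac{3L}2\Big)\operatorname{Re}\arctan(2z)$$
on the interior of $\mathbb H$. The function $-\operatorname{Re}(z\ln z)=y\arg z-x\ln|z|$ is nonnegative on $\mathbb H$ and equals $\pi|y|/2$ on the diameter. The function $\operatorname{Re}\arctan(2z)$ equals 0 on the open diameter and $\pi/4$ on the open arc. So $\ln|U|\le h$ on the boundary, except possibly at the two corners. As $\ln|U|-h$ is subharmonic and bounded above, the extended maximum principle gives $\ln|U|\le h$ in the interior. By (3),
$$h(x_0)\le\ln(3\delta)+\frac6\pi\cdot\frac5{20}+\frac4\pi\cdot\frac{2.6\,\ell}{10\,\ell}\le\ln(3\delta)+0.81 ,$$
and thus $|U(x_0)|\le7\delta$. Finally, (c) gives
$$u(x_0,1)-U(x_0)=\sum_{k>L}(1-v_k)u_k(x_0)\le\frac1{(L+1)!}\le\delta .\qquad∎$$

*Proof of Theorem III.2.* We begin with (i). The cases $\gamma=0$ and $\gamma\ge1/6$ are immediate, so let $r=1/\gamma>6$. Put
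$$\Delta_t=\Xi_t\circ\Phi_t-\Psi_t,\qquad\kappa_t=\|\Psi_t+ir\Delta_t\|_\diamond-1 .$$
A trivial tester shows that $\kappa_t\ge0$, and (1) gives $\sum_t\kappa_t\le1$. Taking adjoints, $\|\Psi_t-ir\Delta_t\|_\diamond=1+\kappa_t$ as well.

The imaginary direction also controls the real one. For an input state φ, let $\alpha=\Psi_t(\varphi)$ and $\beta=\pm r\Delta_t(\varphi)$, and let $P$ project onto the negative eigenspace of $\alpha+\beta$. Since $\mathbb 1-P+iP$ is unitary,
$$1+\kappa_t\ge\operatorname{Re}\operatorname{tr}[(\mathbb 1-P+iP)(\alpha+i\beta)]=1-\operatorname{tr}[P(\alpha+\beta)].$$
As $\operatorname{tr}(\alpha+\beta)=1$, this yields $\|\alpha+\beta\|_1\le1+2\kappa_t$. By convexity, $\|\Psi_t+z\Delta_t\|_\diamond\le1+2\kappa_t$ on the square with vertices $\pm r,\pm ir$. This square contains the disc $|z|\le r/\sqrt2$.

Fix an adaptive test, and let $\xi(z)$ be its final operator when the $t$-th call is answered by $\Psi_t+z\Delta_t$. Then ξ is a polynomial, and on the disc $\|\xi(z)\|_1\le\prod_t(1+2\kappa_t)\le e^2$. The Schwarz lemma gives
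$$\|\xi(1)-\xi(0)\|_1\le(e^2+1)\sqrt2/r\le12\gamma ,$$
which proves (i).

We turn to (ii). For $\delta>e^{-8}$ its right side exceeds 1. So suppose $0<\delta\le e^{-8}$, and let $\Theta=\Xi\circ\bigotimes_t\Phi_t$ be within δ of $\bigotimes_t\Psi_t$. We use δ only as an upper bound on this error, so the case $\delta=0$ follows by a limit. We may assume $\gamma>0$. Fix $0<g<\gamma$.

*Step 1: single-letter certificates.* Now let
$$\kappa_t=\min_{\Xi'}\big\|\Psi_t+\tfrac ig(\Xi'\circ\Phi_t-\Psi_t)\big\|_\diamond-1\ge0 .$$
Since $g$ is infeasible in (1), $\sum_t\kappa_t>1$. By the minimax theorem there is a unit tester $Y_t$ such that
$$\operatorname{Re}\Big[Y_t\big(\Psi_t+\tfrac ig(\Xi'\circ\Phi_t-\Psi_t)\big)\Big]\ge1+\kappa_t\quad\text{for all channels }\Xi'.$$
By Lemma II.1(ii) we can write $Y_t=O_t-G_t+iH_t$, with $O_t$ trivial, $0\le G_t\le2O_t$ and $-O_t\le H_t\le O_t$. Put $a_t=G_t(\Psi_t)\ge0$ and $b_t=H_t(\Psi_t)\in[-1,1]$. The last display then says that the positive tester $O_t+H_t$ satisfies
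$$(O_t+H_t)(\Xi'\circ\Phi_t)\le\nu_t:=1+b_t-g(\kappa_t+a_t)\quad\text{for all channels }\Xi'. \tag{4}$$

*Step 2: a holomorphic family.* Let $\theta=1/\big(3\sum_t(\kappa_t+a_t)\big)<\frac13$, and define
$$T_t(z,w)=O_t+\theta\big((w-1)G_t+zH_t\big).$$
Further, set
$$q(z,w)=\Big(\bigotimes_tT_t(z,w)\Big)(\Theta),\qquad q_0(z,w)=\prod_tT_t(z,w)(\Psi_t),\qquad N(z)=\prod_t(1+\theta zb_t).$$
The function $N$ has no zeros in the unit disc. We claim that $u=(q_0-q)/N$ satisfies the hypotheses of Lemma III.3.

Let $z\in\mathbb H$ and $|w|\le1-|y|$, and put $\omega=w/(1-|y|)$. With ± denoting the sign of $y$,
$$\begin{aligned}T_t(z,w)={}&\theta x\,(O_t+H_t)+\theta|y|\,(O_t-G_t\pm iH_t)\\&+2\theta(1-|y|)\big(O_t+(\omega-1)\tfrac12G_t\big)+\big(1-\theta(2+x-|y|)\big)O_t .\end{aligned}$$
This is a convex combination, and by Lemma II.1 its last three testers are unit testers. Expanding the tensor product and applying Lemma II.2 with (4) to each term gives
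$$|q(z,w)|\le\prod_t(1-\theta x+\theta x\nu_t)\le\prod_t(1+\theta xb_t)\le|N(z)|. \tag{5}$$
The same decomposition gives $|T_t(z,w)(\Psi_t)|\le1+\theta xb_t$, so $|q_0|\le|N|$. This proves (a).

For $x=0$ every $T_t$ is a unit tester. Hence $|q_0-q|\le\delta$, while $|N|\ge1$. This proves (b).

For real $z=x\in[0,\frac12]$, both $O_t-\theta G_t+\theta xH_t$ and $\theta G_t$ are positive. The polynomial $q(x,\cdot)$ therefore has nonnegative coefficients. Moreover,
$$\frac{q_0(x,w)}{N(x)}=\prod_t(1-p_t+p_tw),\qquad p_t=\frac{\theta a_t}{1+\theta xb_t}\ge0,\qquad\sum_tp_t\le1 .$$
This is the generating function of a sum of independent Bernoulli variables. By the union bound, that sum is at least $m$ with probability at most $(\sum_tp_t)^m/m!$. This proves (c).

*Step 3: conclusion.* We have $q_0(x_0,1)=N(x_0)$. The first inequality in (5), together with $1+\theta x_0b_t\le\frac43$, gives
$$\frac{q(x_0,1)}{N(x_0)}\le\prod_t\Big(1-\frac{\theta x_0g(\kappa_t+a_t)}{1+\theta x_0b_t}\Big)\le e^{-x_0g/4}.$$
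Lemma III.3 now implies $1-e^{-g/(80\ell)}\le8\delta$. Hence $g\le640\,\delta\ell/(1-8\delta)\le650\,\delta\ell$. Letting $g$ tend to γ proves (ii). ∎

When all $n$ pairs equal $(\Phi,\Psi)$, convexity allows us to take all $\Xi_t$ equal in (1). We then write $\gamma_n(\Phi,\Psi)$ for γ.

**Proposition III.4.** *The quantity $\gamma_n(\Phi,\Psi)$ is the value of an SDP whose size does not depend on $n$. Moreover, for arbitrary pairs and $\delta_t=\delta(\Phi_t,\Psi_t)$,*
$$\Big(\frac13\sum_t\delta_t^2\Big)^{1/2}\le\gamma\le\sum_t\delta_t .$$

*Proof.* Let $X=gJ(\Psi)+iJ(\Xi\circ\Phi-\Psi)$, which is affine in $g$ and $J(\Xi)$. By Watrous's SDP for the diamond norm of a general map [13, Sec. 3.3], $\gamma_n$ is the minimum of $g$ subject to
$$\begin{pmatrix}Z_0&X\\X^\dagger&Z_1\end{pmatrix}\ge0,\qquad\operatorname{tr}_CZ_j\le\big(1+\tfrac1n\big)g\,\mathbb 1_A\ \ (j=0,1),\qquad J(\Xi)\ge0,\qquad\operatorname{tr}_CJ(\Xi)=\mathbb 1_B .$$

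The upper bound on γ was noted after Definition III.1. For the lower bound, let α be a state and β Hermitian, and let $S$ be a Hermitian unitary with $\operatorname{tr}S\beta=\|\beta\|_1$. Testing against the unitaries $\cos\phi\,\mathbb 1-i\sin\phi\,S$ gives $\|g\alpha+i\beta\|_1\ge(g^2+\|\beta\|_1^2)^{1/2}$. Thus (1) and concavity of the square root imply
$$g\ge\sum_t\Big(\sqrt{g^2+\delta_t^2}-g\Big)\ge\Big(g^2+\sum_t\delta_t^2\Big)^{1/2}-g ,$$
that is, $\sum_t\delta_t^2\le3g^2$. ∎

Since $(\Phi^{\otimes n})^{\mathsf c}=(\Phi^{\mathsf c})^{\otimes n}$, the choice $\Psi=\Phi^{\mathsf c}$ answers our question.

**Corollary III.5 (Degradability of tensor powers).** *Let Φ be a channel, $\varepsilon_n=\varepsilon_{\Phi^{\otimes n}}$ and $\gamma_n=\gamma_n(\Phi,\Phi^{\mathsf c})$. Then*
$$\frac{\varepsilon_n}{12}\le\min\{\gamma_n,1\}\le650\,\varepsilon_n\ln\frac4{\varepsilon_n},\qquad\sqrt{n/3}\;\varepsilon_\Phi\le\gamma_n\le n\,\varepsilon_\Phi .$$
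*If Ξ is optimal for $\gamma_n$, then $n$ uses of $\Xi\circ\Phi$ and of $\Phi^{\mathsf c}$ have adaptive distance at most $7800\,\varepsilon_n\ln(4/\varepsilon_n)$.*

Exchanging Φ and $\Phi^{\mathsf c}$ gives the same statement for approximate anti-degradability.

## IV. Multiplicativity via the partial transpose

The proof above makes no use of the relation between Φ and $\Phi^{\mathsf c}$. In this section we use that relation to obtain an exact result.

**Definition IV.1 (Degradability fidelity).** For a channel Φ let
$$f(\Phi):=\max_\Xi\min_\varphi F\big(\Xi\circ\Phi(\varphi),\Phi^{\mathsf c}(\varphi)\big),$$
where φ ranges over pure states of the input and a reference system $R$.

Let $V:A\to B\otimes E$ be a Stinespring isometry of Φ, and let Γ denote the transpose on $E$.

**Theorem IV.2 (Properties of the degradability fidelity).**

(i) *For every channel Φ,*
$$f(\Phi)=\min\big\{\operatorname{tr}\sigma_B:\ -\sigma_B\otimes\mathbb 1_E\le(V\rho V^\dagger)^\Gamma\le\sigma_B\otimes\mathbb 1_E,\ \ \rho\text{ a state on }A\big\}. \tag{6}$$

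(ii) *For all channels $\Phi_1,\dots,\Phi_n$ we have $f(\bigotimes_t\Phi_t)=\prod_tf(\Phi_t)$, and a product of degrading channels is optimal.*

(iii) $2\big(1-f(\Phi)^n\big)\le\varepsilon_{\Phi^{\otimes n}}\le2\sqrt{1-f(\Phi)^{2n}}$.

The inequality "≤" in (ii) corresponds to the known multiplicativity for states [9, 10]. The new part is "≥", which must hold for entangled inputs. Its proof makes the overlap of two Stinespring isometries Hermitian. For exactly degradable channels a related symmetrization is due to Morgan and Winter [15]. The role of this overlap for tensor powers is known from [16].

*Proof.* Let $\tilde E$ be a copy of $E$, and let $\mathbb F$ swap $E$ and $\tilde E$. Isometries $W_D=\sum_k|k\rangle_{\tilde E}\otimes D_k$ from $B$ to $\tilde E\otimes G$ correspond to operators $D=\sum_kD_k\otimes\langle k|_E$ from $B\otimes E$ to $G$ with $\operatorname{tr}_ED^\dagger D=\mathbb 1_B$. For two such operators,
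$$W_D^\dagger\,\mathbb F\,W_{D'}=\sum_{jk}D_j^\dagger D'_k\otimes|k\rangle\langle j|_E=(D^\dagger D')^\Gamma .$$
Let $W_D$ be a dilation of Ξ. The marginal of $W_DV|\varphi\rangle$ on $R\tilde E$ is $\Xi\circ\Phi(\varphi)$. The marginal of $\mathbb FW_{D'}V|\varphi\rangle$ on $R\tilde E$ is $\Phi^{\mathsf c}(\varphi)$, for every $D'$. A unitary on $EG$ applied to the second vector only changes $D'$. Uhlmann's theorem therefore gives
$$F\big(\Xi\circ\Phi(\varphi),\Phi^{\mathsf c}(\varphi)\big)=\max_{D'}\big|\operatorname{tr}\big[D^\dagger D'\,(V\varphi_AV^\dagger)^\Gamma\big]\big|. \tag{7}$$

Denote the right side of (6) by $s(\Phi)$. A pair $(\rho,\sigma)$ is feasible exactly when $\sigma\ge0$ and
$$(V\rho V^\dagger)^\Gamma=(\sigma^{1/2}\otimes\mathbb 1)\,M\,(\sigma^{1/2}\otimes\mathbb 1)$$
for a Hermitian contraction $M$. Let φ purify ρ. By the Cauchy–Schwarz inequality, (7) is at most
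$$\operatorname{tr}[D^\dagger D(\sigma\otimes\mathbb 1)]^{1/2}\operatorname{tr}[D'^\dagger D'(\sigma\otimes\mathbb 1)]^{1/2}=\operatorname{tr}\sigma \tag{8}$$
for every Ξ. Tensor products of feasible pairs are feasible. Hence $f(\bigotimes_t\Phi_t)\le\prod_ts(\Phi_t)$.

For the converse, SDP duality at fixed ρ, followed by the minimax theorem, gives
$$s(\Phi)=\max\big\{\lambda_{\min}\big(V^\dagger(J_+-J_-)^\Gamma V\big):\ J_\pm\ge0,\ \operatorname{tr}_E(J_++J_-)=\mathbb 1_B\big\}.$$
For optimal $J_\pm$, take $G=(B\otimes E)\oplus(B\otimes E)$ and
$$D=\begin{pmatrix}\sqrt{J_+}\\\sqrt{J_-}\end{pmatrix},\qquad D'=\begin{pmatrix}\sqrt{J_+}\\-\sqrt{J_-}\end{pmatrix}.$$
Then $K:=V^\dagger(D^\dagger D')^\Gamma V$ is Hermitian, and $K\ge s(\Phi)\mathbb 1\ge0$. Carry out this construction for each $\Phi_t$, and use the product of the degrading channels defined by the operators $D$. By (7), its fidelity on any input φ is at least
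$$\langle\varphi|\bigotimes_tK_t|\varphi\rangle\ge\prod_ts(\Phi_t).$$
Thus $f(\bigotimes_t\Phi_t)=\prod_ts(\Phi_t)$. The case $n=1$ is (i), and (ii) follows. Claim (iii) follows from (ii) and the Fuchs–van de Graaf inequalities. ∎

For a non-degradable channel, (iii) shows that the first $n$ with $\varepsilon_{\Phi^{\otimes n}}\ge1$ equals $1/(1-f(\Phi))$ up to universal constant factors. Applied to the complementary channel, the theorem gives a dimension-free converse for every block length.

**Corollary IV.3.** *If a code transmits an $m$-dimensional system over $\Phi^{\otimes n}$ with entanglement fidelity $\cos^2\alpha$, where $\alpha\in[0,\pi/2]$, then*
$$2\alpha\ge\arccos(1/m)-\arccos\big(f(\Phi^{\mathsf c})^n\big).$$

*Proof.* Send half of Ω through the code. Let the environment apply an optimal degrading channel for $(\Phi^{\mathsf c})^{\otimes n}$, followed by the receiver's decoder, and let $\cos^2\alpha'$ be its entanglement fidelity. The triangle inequality for the angle $\arccos F$ gives $\alpha'\le\alpha+\arccos(f(\Phi^{\mathsf c})^n)$. The two maximally entangled projectors share the reference system, so their product has norm $1/m$. Hence $\alpha+\alpha'\ge\arccos(1/m)$. ∎

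## V. Applications

The first two examples show that both growth rates in Corollary III.5 occur. The third shows that Theorem IV.2(ii) does not extend to general pairs of channels.

### A. Depolarizing channel

Consider a qubit Pauli channel with isometry $V=\sum_a\sqrt{p_a}\,P_a\otimes|a\rangle$, where $P_0,\dots,P_3$ are the Pauli matrices. By convexity and covariance we may take $\rho=\mathbb 1/2$ and $\sigma\propto\mathbb 1$ in (6). Conjugation by $\sum_aP_a\otimes|a\rangle\langle a|$ turns $(VV^\dagger)^\Gamma$ into $\mathbb 1\otimes[\sqrt{p_ap_b}\,\chi_{ab}]_{ab}$. Here $\chi_{ab}=1$ if $P_a$ and $P_b$ commute, and $\chi_{ab}=-1$ otherwise. Hence
$$f(\Phi)=\big\|[\sqrt{p_ap_b}\,\chi_{ab}]_{ab}\big\|_\infty .$$
For the depolarizing channel $\mathcal D_p$, with probabilities $(1-p,\frac p3,\frac p3,\frac p3)$ and small $p$, this gives
$$f(\mathcal D_p)=\frac12\Big(1-\frac{4p}3+\sqrt{\big(1+\tfrac{4p}3\big)^2-\tfrac{16}3p^2}\Big)=1-\frac43p^2+O(p^3).$$

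**Proposition V.1.** *As $p\to0$, uniformly in $n$,*
$$\varepsilon_{\mathcal D_p^{\otimes n}}=2-2\exp\Big(-\frac83np^2\big(1+O(p)\big)\Big).$$

*Proof.* Under the SU(2) symmetry, $R\otimes E$ splits into two copies of spin ½ and one of spin 3/2. On the spin-½ part, $\mathcal D_p^{\mathsf c}(\Omega)=\frac12\mathbb 1\otimes|v_p\rangle\langle v_p|$, where $v_p=(\sqrt{1-p},\sqrt p)$ lies in the multiplicity space. Let Π be the support projector of this state.

For the lower bound, let $\nu=\max_\Xi\operatorname{tr}[\Pi\,\Xi\circ\mathcal D_p(\Omega)]$. The maximum is attained by a covariant Ξ. By Schur's lemma, the compression of its output to Π is $\nu\Pi/2$, so its fidelity with $\mathcal D_p^{\mathsf c}(\Omega)$ is $\sqrt\nu$. By (8), $\nu\le f(\mathcal D_p)^2$. Applying Lemma II.2 to the test $\Pi^{\otimes n}$ on the input $\Omega^{\otimes n}$ gives $\varepsilon_{\mathcal D_p^{\otimes n}}\ge2(1-f(\mathcal D_p)^{2n})$.

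For the upper bound we follow [3] and degrade with $\mathcal D_s^{\mathsf c}$ for some $s$ near $p$. On the multiplicity space, $\mathcal D_s^{\mathsf c}\circ\mathcal D_p(\Omega)$ is given by
$$M_s=\big(1-\tfrac{4p}3\big)|v_s\rangle\langle v_s|+\tfrac{4p}3\operatorname{diag}\big(1-s,\tfrac s3\big).$$
For $s\ge p$, let ϑ be the angle between $v_p$ and $v_s$, and let $v_p^\perp=(-\sqrt p,\sqrt{1-p})$. Then
$$\langle v_p^\perp|M_s|v_p\rangle=\big(1-\tfrac{4p}3\big)\sin\vartheta\cos\vartheta-\tfrac{4p}3\sqrt{p(1-p)}\,\big(1-\tfrac{4s}3\big).$$
For small $p$ this changes sign between $\vartheta=0$ and $\vartheta=2p^{3/2}$. So for some $s=p+O(p^2)$, the vector $v_p$ is an eigenvector of $M_s$ with eigenvalue
$$\mu=\big(1-\tfrac{4p}3\big)\cos^2\vartheta+\tfrac{4p}3\big((1-p)(1-s)+\tfrac{ps}3\big)=1-\tfrac83p^2+O(p^3).$$
The map $\mathcal D_s^{\mathsf c}\circ\mathcal D_p-\mu\,\mathcal D_p^{\mathsf c}$ is then completely positive. Hence $(\mathcal D_s^{\mathsf c}\circ\mathcal D_p)^{\otimes n}$ is a mixture of channels in which $(\mathcal D_p^{\mathsf c})^{\otimes n}$ has weight $\mu^n$. This gives $\varepsilon_{\mathcal D_p^{\otimes n}}\le2(1-\mu^n)$. ∎

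In particular, $\varepsilon_{\mathcal D_p\otimes\mathcal D_p}=2\varepsilon_{\mathcal D_p}(1-O(p))$. This proves the numerical observation of [1] in the low-noise limit.

### B. Erasure channel

Let Φ erase a $d$-dimensional input, $d\ge2$, with probability $p>\frac12$, and put $q=1-p$. Its complement erases with probability $q$. On the input Ω, consider the effect $\Omega+d^{-2}\,\mathbb 1\otimes|\!\perp\rangle\langle\perp\!|$, where ⊥ is the erasure flag. The complement passes this test with probability $p+qd^{-2}$, whereas any $\Xi\circ\Phi$ passes with probability at most $q+pd^{-2}$. Hence
$$\varepsilon_\Phi\ge2(p-q)(1-d^{-2}).$$
With the identity as degrading channel, only the distributions of the erasure pattern differ. Therefore
$$\varepsilon_{\Phi^{\otimes n}}\le2\sqrt{1-(4pq)^n}\le2\sqrt n\,(p-q)\le\tfrac43\sqrt n\,\varepsilon_\Phi .$$

For two copies, let the receiver act only when both outputs are erased. In that case he outputs a maximally mixed pair with probability $(p^2-q^2)/p^2$. The error map is $p-q$ times the difference between the completely depolarizing channel and the identity in dimension $d^2$. Thus
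$$\varepsilon_{\Phi\otimes\Phi}\le2(p-q)(1-d^{-4})\le(1+d^{-2})\,\varepsilon_\Phi .$$
So the ratio $\varepsilon_{\Phi\otimes\Phi}/\varepsilon_\Phi$ can be arbitrarily close to 1, which confirms the possibility raised in [1].

### C. A rotation controlled by a discarded qubit

Let Φ discard the second of two qubits, and let Ψ apply $e^{-i\beta Z\otimes Z}$ before doing so. For one use, the identity post-processing has worst-case fidelity at least $\cos\beta$. On inputs that are products across $n$ uses, its error is therefore at most $2\sqrt n\,\beta$.

Now let $0<n\beta\le\pi/4$. Put the first qubits in a GHZ state, and the second qubits in either $|0\rangle^{\otimes n}$ or $|1\rangle^{\otimes n}$. The two outputs of $\Phi^{\otimes n}$ coincide, while those of $\Psi^{\otimes n}$ are pure states with overlap $\cos2n\beta$. Hence $\delta(\Phi^{\otimes n},\Psi^{\otimes n})\ge\sin2n\beta$, and no post-processing has worst-case fidelity above $\cos n\beta$. For $n\ge2$ this is less than $\cos^n\beta$. So the fidelity is not multiplicative for this pair, and Theorem III.2 cannot be proved with product input states alone.

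## VI. Discussion

Approximate degradability of a tensor product is governed by single-letter quantities. This holds exactly for the worst-case fidelity, and up to a logarithm of the error for the diamond norm. In both cases an SDP on one copy produces a degrading channel that works for all inputs of the $n$ copies.

We have not optimized the constants in Theorem III.2, and we do not claim that the order of the logarithmic factor in (2) is optimal. The symmetry used in Section IV might allow a smaller factor when $\Psi=\Phi^{\mathsf c}$. A second open problem is the exact exponential rate at which $2-\varepsilon_{\Phi^{\otimes n}}$ decays. Theorem IV.2(iii) places it between $-\ln f(\Phi)$ and $-2\ln f(\Phi)$.

## Appendix A: Adaptive versus parallel tests

For identical pairs, the logarithm in Theorem III.2 comes only from the comparison with joint post-processing. For a fixed single-copy post-processing the method loses a constant. Adaptive tests can be strictly better than parallel ones [17], and in metrology their advantage is known to vanish asymptotically [18]. The following bound holds for every $n$.

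**Proposition A.1.** *Let Ψ and Ψ′ be channels, $\Delta=\Psi'-\Psi$ and $\eta=\|\Psi'^{\otimes n}-\Psi^{\otimes n}\|_\diamond$. The adaptive distance between $n$ uses of Ψ and of Ψ′ is at most $20\eta$. If $0<\eta\le\frac1{10}$, then $\|\Psi+z\Delta\|_\diamond\le1+\frac1n$ for all $|z|\le1/(5\eta)$.*

*Proof.* The first claim is immediate for $\eta=0$ and for $\eta>\frac1{10}$, so let $0<\eta\le\frac1{10}$. Let $Y$ be a unit tester, multiplied by a phase so that $Y(\Psi)=1-a\ge0$. Put $\zeta=Y(\Delta)$ and $\theta=1/(2+2na)$.

For a trivial tester $O$ and $s\in[0,\theta]$, apply the unit tester $((1-s)O+sY)^{\otimes n}$ to $\Psi'^{\otimes n}-\Psi^{\otimes n}$. Since $(1-sa)^n\ge\frac12$, the substitution $\tau=s/(1-sa)$ gives
$$|(1+\tau\zeta)^n-1|\le2\eta\quad\text{for all }\tau\in[0,\theta].$$
Following the logarithm continuously from $\tau=0$ yields $n|\ln(1+\theta\zeta)|\le-\ln(1-2\eta)$. Therefore
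$$\theta|\zeta|\le(1-2\eta)^{-1/n}-1\le\frac1n\cdot\frac{2\eta}{1-2\eta}\le\frac{5\eta}{2n},$$
that is, $|\zeta|\le5\eta(a+\frac1n)$. For $|z|\le1/(5\eta)$ it follows that $|Y(\Psi+z\Delta)|\le1+\frac1n$, which proves the second claim. The Schwarz lemma, applied as in Theorem III.2(i), bounds the adaptive distance by $5(e+1)\eta\le20\eta$. ∎

Taking $\Psi'=\Xi\circ\Phi$ shows that $\min\{\gamma_n(\Phi,\Psi),1\}$ equals $\min_\Xi\|(\Xi\circ\Phi)^{\otimes n}-\Psi^{\otimes n}\|_\diamond$ up to universal constant factors.
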